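# Finite, exact primal recovery by delayed averaging in dual subgradient schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of the subproblem solutions in a Lagrangean dual subgradient scheme approach the primal solution set. We ask whether they ever reach it. We consider linear programs, possibly with additional strictly convex variables, that have rational constraint coefficients and a Slater point. The subproblems are solved at vertices, and the step lengths decrease regularly, for example harmonically.

For a linear program with a rational right-hand side, the equally weighted average started at iteration $p$ is *exactly optimal* at some finite iteration, for all but $O(\log T)$ of the starts $p<T$. The logarithm cannot be removed, and weighting by the step lengths can fail for every start. We also characterize the real right-hand sides for which delayed averaging always attains exact feasibility. In traffic assignment with threshold tolls, integer demands, piecewise affine travel times and rational data, a density-one set of starts yields an exact equilibrium.

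**Key words.** Lagrangean relaxation – subgradient optimization – ergodic sequences – finite convergence – recurrence – Diophantine approximation – traffic equilibrium assignment

## 1. Introduction

A subgradient scheme for a Lagrangean dual produces subproblem solutions that are usually infeasible in the primal program. Larsson, Patriksson and Strömberg [10] show that suitable averages of them converge to the solution set. They observe that the averages will in general be neither feasible nor complementary after finitely many iterations, and they add a projection to obtain feasibility. Separately, they recommend delaying the start of the averaging, and their best numerical results combine such a delay with equal weights.

These two observations suggest a question: *can the delay alone make an average exactly feasible, or even exactly optimal?* We show that for rational linear programs almost every delay does both. The dual scheme is not modified, and no auxiliary problem is solved.

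### 1.1. Primal solutions from Lagrangean dual schemes

Three lines of earlier work bear on the question.

*Approach 1 (Solving an auxiliary problem).* The Dantzig–Wolfe method [4] solves a linear program finitely, by optimizing the convexity weights in a master problem. The projections in [10, Section 3.3] give finite feasibility and $\varepsilon$-optimality. Both require work beyond the subproblems. □

*Approach 2 (Averaging).* Asymptotic convergence is established for linear programs by Shor [13], Larsson and Liu [9], and Sherali and Choi [12], and for convex programs in [10] and by Gustavsson et al. [6]. Nedić and Ozdaglar [11] give error bounds. Supittayapornpong et al. [14] use a delayed start to obtain an $\varepsilon$-solution in $O(1/\varepsilon)$ iterations when the dual maximum is unique and sharp. A recent study of Frank–Wolfe dynamics in high dimension [7] compares averages of consecutive oracle answers with the best average of equally many points. These results concern approximate solutions. □

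*Approach 3 (Bounding the oscillations).* With a constant step length, boundedness of iterations of this kind is the subject of the perceptron cycling theorem (Block and Levin [2]), of herding (Welling [15]), and of error diffusion. For the last, Adler et al. [1] obtain a bound that is uniform over all inputs in a polytope. For integer data and a constant step length, a bounded run stays in a finite part of a lattice and must repeat a point. With decreasing step lengths the multipliers need never repeat. □

### 1.2. Motivation and outline

Although the multipliers need not recur, we show that the integer partial sums of the constraint values do, once slack is discarded. Each recurrence gives an exactly optimal average. To our knowledge, finite exactness of this kind has not been established before.

Section 2 states the assumptions and bounds the oscillation of the partial sums. The bound involves no sharpness modulus of the dual function. Section 3 contains the main results:

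- Theorem 1 treats programs that may have strictly convex variables. It bounds the truncated mean waiting time by a constant times the denominator of the limiting right-hand side, when this is rational.
- Theorem 2 gives the $O(\log T)$ bound for linear programs.
- Theorem 3 settles finite feasibility for linear programs with irrational right-hand sides.

Section 3.3 examines the sharpness of the bounds. Section 4 treats the road pricing model of [10], and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean unless indicated, $e_i$ is the $i$th unit vector, and $\chi[\cdot]$ is the indicator of a statement. The density of a set $S$ of iterations is $\lim_{T\to\infty}|S\cap[0,T)|/T$. Upper and lower densities are defined correspondingly.

### 2.1. The program and the dual scheme

Consider the program

$$f^*=\min\{\,c^Ty+f_0(v)\mid h(y,v):=Ay-b(v)\le 0,\ y\in Y,\ v\in V\,\},\tag{1}$$

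with $m$ relaxed constraints. Here $Y$ is a polytope and $V$ is convex and compact. The function $f_0$ is finite and convex, and strictly convex on $V$. The components of $b(\cdot)$ are finite and concave. In the *linear case*, $V$ is a single point, $f_0=0$ and $b(v)=b$.

The conditional subgradient method of [10] starts at $u^0\ge0$ and sets

$$u^{t+1}=\big[u^t+\alpha_t\big(h(y^t,v^t)-\nu^t\big)\big]_+ .\tag{2}$$

The pair $(y^t,v^t)$ minimizes the Lagrange function at $u^t$ over $Y\times V$. The sequence $\{\nu^t\}$ is bounded, with $\nu^t\le0$ and $(\nu^t)^Tu^t=0$. The usual subgradient method has $\nu^t=0$.

**Assumption 1 (Data and subproblem solutions).** *Some point of $Y\times V$ satisfies $h<0$. Each $y^t$ is a vertex of $Y$, and $Ay\in\mathbb Z^m$ for every vertex $y$ of $Y$.*

The integrality condition covers all rational $A$ and $Y$. Indeed, multiply the constraints and $\nu^t$ by an integer $M$, and divide $u^t$ by $M$ and $\alpha_t$ by $M^2$. The subproblem solutions are then unchanged. Ties in the subproblems may be broken arbitrarily.

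**Assumption 2 (Step lengths).** *The sequence $\{\alpha_t\}$ is positive and nonincreasing, $\alpha_{t+1}/\alpha_t\to1$, $\inf_{t\ge1}t\alpha_t>0$, and $\sum_t\alpha_t^2<\infty$.*

Examples are $\alpha_t=a/(t+1)^r$ with $a>0$ and $1/2<r\le1$. Both assumptions are in force unless otherwise stated.

**Proposition 1 ([10, Propositions 3 and 4]).** *The sequence $\{u^t\}$ converges to a dual solution $u^\infty$. A point of $Y\times V$ solves (1) if and only if it minimizes the Lagrange function at $u^\infty$ and satisfies $h\le0$ and $(u^\infty)^Th=0$.* □

By strict convexity, $v^t$ converges to the unique $v$-component $v^*$ of the solutions of (1). Put $b^*=b(v^*)$, and let $Y^\infty$ be the face of $Y$ on which $(c+A^Tu^\infty)^Ty$ is minimal. For a *window* $[p,q)$ of iterations, the delayed average is

$$\widehat y^{\,p,q}=\frac1{q-p}\sum_{t=p}^{q-1}y^t .$$

We call the window *exact for* $r\in\mathbb R^m$ if

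$$\widehat y^{\,p,q}\in Y^\infty,\qquad A\widehat y^{\,p,q}\le r,\qquad (u^\infty)^T(A\widehat y^{\,p,q}-r)=0 .$$

The average then minimizes $c^Ty$ subject to $Ay\le r$ and $y\in Y$. We call the window *exact* if it is exact for $b^*$. By Proposition 1, this means that $(\widehat y^{\,p,q},v^*)$ solves (1).

Let $G\ge1$ be an integer that bounds the diameter of $AY$, and also bounds $\|h(y^t,v^t)-\nu^t\|$ for all large $t$. Define

$$R=G(3G)^m,\qquad N=(8G)^{m(m+1)} .$$

### 2.2. Oscillation of the dual iterates

We first construct a Lyapunov function whose subgradients respect a given hyperplane arrangement. The qualitative idea goes back to the boundedness results [1,2]. The weights below make it quantitative for integer data.

**Lemma 1 (A sign-preserving Lyapunov function).** *Let $D=-D\subset\mathbb Z^m$ consist of vectors of norm at most $G$. There is a convex, 1-Lipschitz function $\Psi$ such that $\|w\|\le\Psi(w)\le(R^2+\|w\|^2)^{1/2}$ and $\alpha\Psi(z/\alpha)$ is nondecreasing in $\alpha>0$. Moreover, for each $w$ there is a vector $\xi$ with the following properties.*

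*(a) $\xi/\Psi(w)\in\partial\Psi(w)$, $\ \xi^Tw=\|\xi\|^2$, and $w-\xi\in\operatorname{span}D$.*

*(b) If $\|w\|>2R$, then $\Psi(w)\le2\|\xi\|$.*

*(c) If $d\in D$, $\|w'-w\|\le G$ and $d^Tw'\ge0$, then $d^T\xi\ge0$.*

*Proof.* Let $E$ range over the subspaces spanned by subsets of $D$. Let $\delta_E$ be the least volume of a parallelepiped spanned by a basis of $E$ taken from $D$, with $\delta_{\{0\}}=1$. Gram determinants of such bases are positive integers, so $1\le\delta_E\le G^{\dim E}$. Put

$$\gamma_E=\frac{G(3G)^{\dim E}}{\delta_E}\in[G,R],\qquad \Psi(w)=\max_E\big(\gamma_E^2+\operatorname{dist}(w,E)^2\big)^{1/2}.$$

The stated properties of $\Psi$ are immediate. Given $w$, choose a maximizing $E$ and let $\xi=w-\operatorname{proj}(w,E)$. Then (a) holds, and (b) follows from $\|w\|\le\Psi(w)\le R+\|\xi\|$.

In (c), if $d\in E$ then $d^T\xi=0$. Otherwise let $\ell=\operatorname{dist}(d,E)\in(0,G]$ and $E'=E+\mathbb Rd$. Since $\delta_{E'}\le\ell\delta_E$, we have $\gamma_{E'}\ge3G\gamma_E/\ell$. The maximality of $E$ gives

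$$\frac{(d^T\xi)^2}{\ell^2}=\operatorname{dist}(w,E)^2-\operatorname{dist}(w,E')^2\ge\gamma_{E'}^2-\gamma_E^2\ge\frac{8G^2\gamma_E^2}{\ell^2}.$$

Thus $|d^T\xi|>2G\gamma_E$. Comparing $E$ with $\{0\}$ gives $\|w-\xi\|\le\gamma_E$, whence $|d^T(w'-\xi)|\le G(G+\gamma_E)\le2G\gamma_E$. So $d^Tw'$ and $d^T\xi$ have the same sign. □

Let $\mathcal I_+=\{i\mid u_i^\infty>0\}$, and let $\mathcal I_0$ be its complement. Put $z^t=u^t-u^\infty$, $g^t=Ay^t-b^*$ and $\epsilon^t=b^*-b(v^t)$, so that $\epsilon^t\to0$. The iteration (2) becomes

$$z^{t+1}=z^t+\alpha_t(g^t+n^t+\epsilon^t).\tag{3}$$

The vector $n^t\ge0$ accounts for $-\nu^t$ and for the projection, and $n_i^t>0$ only if $u_i^t=0$ or $u_i^{t+1}=0$.

Choose $t_1\ge1$ such that, for $t\ge t_1$, we have $y^t\in Y^\infty$, $n_i^t=0$ on $\mathcal I_+$, and $\|z^{t+1}-z^t\|\le\alpha_tG$. Let $H$ be the set of vectors $Ay-b^*$ with $y$ a vertex of $Y^\infty$. All these vertices are tied at $u^\infty$, and $y^t$ is optimal at $u^t$. Hence

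$$(g-g^t)^Tz^t\ge0,\qquad g\in H,\quad t\ge t_1.\tag{4}$$

Let $\mathcal C$ be the cone generated by $H$ and the vectors $e_i$, $i\in\mathcal I_0$. Let $\mathcal F$ be either $\mathcal C$ or its lineality space $\mathcal C\cap(-\mathcal C)$. In both cases $\mathcal F$ is a face of $\mathcal C$, so it is generated by those generators that it contains. Let $P$ be the orthogonal projection onto $\operatorname{span}\mathcal F$.

Apply Lemma 1 with $D$ consisting of the differences of elements of $H\cap\mathcal F$, together with the vectors $\pm e_i$ for which $i\in\mathcal I_0$ and $e_i\in\mathcal F$. Define

$$a_t=\alpha_t\Psi\Big(\frac{Pz^t}{\alpha_t}\Big),\qquad \omega^t=\frac{Pz^t}{\alpha_{t-1}},\qquad \rho_t=\chi[g^t\notin\mathcal F]+\sum_{i\in\mathcal I_0:\,e_i\notin\mathcal F}n_i^t+\|\epsilon^t\| .$$

Note that $\|Pz^t\|\le a_t\le R\alpha_t+\|z^t\|\to0$.

**Lemma 2 (One-step decrease).** *There are $\sigma,K>0$ such that, whenever $t\ge t_1$ and $-Pz^{t+1}\in\mathcal F$,*

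$$a_{t+1}\le\alpha_t\Psi(\omega^{t+1})\le a_t-\sigma\alpha_t\,\chi\big[\|\omega^{t+1}\|>2R\big]+K\alpha_t\rho_t .$$

*Proof.* The first inequality follows from $\alpha_{t+1}\le\alpha_t$. By Carathéodory's theorem, there is $\Lambda>0$ such that each $x\in\mathcal F$ is a nonnegative combination of generators in $\mathcal F$, with coefficient sum at most $\Lambda\|x\|$. Take $\sigma=1/(4\Lambda)$ and $K=G+\sigma$.

Let $w=\omega^{t+1}$ and $w'=Pz^t/\alpha_t$, so that $\|w-w'\|\le G$. If $g^t\notin\mathcal F$, then $\rho_t\ge1$ and Lipschitz continuity suffices.

Suppose that $g^t\in\mathcal F$, and let $\xi\in\operatorname{span}\mathcal F$ be associated with $w$ by Lemma 1. By (4) and Lemma 1(c), $\xi^Tg\ge\xi^Tg^t$ for all $g\in H\cap\mathcal F$.

Next let $i\in\mathcal I_0$ with $e_i\in\mathcal F$. Then $w_i'=u_i^t/\alpha_t\ge0$, so $\xi_i\ge0$. If also $n_i^t>0$, then $w_i'=0$ or $w_i=0$, and Lemma 1(c) with $d=-e_i$ gives $\xi_i=0$. Therefore (3) yields $\xi^T(w-w')\le\xi^Tg^t+\|\xi\|\rho_t$. By Lemma 1(a),

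$$\Psi(w)\le\Psi(w')+\xi^Tg^t/\Psi(w)+\rho_t .$$

Expand $-w\in\mathcal F$ in the generators, and let $\lambda\le\Lambda\|w\|$ be the total coefficient of those from $H$. The sign relations above give

$$-\|\xi\|^2=-\xi^Tw\ge\lambda\,\xi^Tg^t .$$

Hence $\xi^Tg^t\le0$. If $\|w\|>2R$, then Lemma 1(b) further gives

$$\frac{\xi^Tg^t}{\Psi(w)}\le-\frac{\|\xi\|^2}{\Lambda\Psi(w)^2}\le-\sigma .\qquad\square$$

We call an interval $[p,q)$ with $p\ge t_1$ *balanced* if

$$\Big\|\sum_{t=p'}^{q'-1}(g^t+n^t)\Big\|\le9R\qquad\text{whenever }p\le p'<q'\le q .$$

**Proposition 2 (Most intervals are balanced).**

*(a) For each fixed $\ell$, the set of $p$ for which $[p,p+\ell)$ is balanced has density one.*

*(b) In the linear case there is $t_2$ such that $\|u^t-u^\infty\|\le3R\alpha_t$ for $t\ge t_2$, and every interval $[p,q)$ with $p\ge t_2$ and $\alpha_p\le2\alpha_{q-1}$ is balanced.*

*Proof.* For any sequence $\{s_t\}$,

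$$\sum_{t=p}^{q-1}\frac{s_{t+1}-s_t}{\alpha_t}=\frac{s_q}{\alpha_{q-1}}-\frac{s_p}{\alpha_p}-\sum_{t=p+1}^{q-1}s_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big).\tag{5}$$

If $s_t\to0$ and $p$ is fixed, this is $o(1/\alpha_{q-1})=o(q)$.

(a) Let $\mathcal F$ be the lineality space, so that Lemma 2 applies to every $t\ge t_1$. Choose $\eta$ orthogonal to $\mathcal F$, with $\eta^Tg\ge1$ for each generator $g\notin\mathcal F$. Then

$$\rho_t\le\eta^T(g^t+n^t)+\|\epsilon^t\|=\eta^T(z^{t+1}-z^t)/\alpha_t+o(1).$$

By (5), $\sum_{t<T}\rho_t=o(T)$. Divide the inequality of Lemma 2 by $\alpha_t$, sum, and apply (5) to $\{a_t\}$. It follows that $\|\omega^t\|\le2R$ outside a set of density zero.

Let $\delta=1/(2\ell)$. For a density-one set of $p$, all $t\in[p,p+\ell]$ satisfy

$$\|\omega^t\|\le2R,\qquad\rho_t\le\delta,\qquad2R(\alpha_{t-1}/\alpha_t-1)\le\delta .$$

For these $t$ we have $g^t\in\mathcal F$, and (3) gives $\|\omega^{t+1}-\omega^t-g^t-n^t\|\le2\delta$. Summation gives the bound $4R+1\le9R$.

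(b) Let $\mathcal F=\mathcal C$. For $t\ge t_1$ we have $\rho_t=0$ and $-z^t=\sum_{s\ge t}\alpha_s(g^s+n^s)\in\mathcal C$. Thus $Pz^t=z^t$, and Lemma 2 gives

$$a_{t+1}\le\max\{a_t-\sigma\alpha_t,\ \sqrt5R\alpha_t\}.$$

Put $\zeta_t=a_t-3R\alpha_t$. Since $\alpha_{t+1}/\alpha_t\to1$, we obtain $\zeta_{t+1}\le\max\{\zeta_t-\sigma\alpha_t/2,\,0\}$ for large $t$. As $\sum\alpha_t=\infty$, eventually $\zeta_t\le0$, and so $\|z^t\|\le3R\alpha_t$.

By (3) and (5), each sum in the definition of a balanced interval now has norm at most $3R\big(2+\ln(\alpha_p/\alpha_{q-1})\big)\le9R$. □

Bounds based on a sharp dual maximum, such as that of Dwork et al. [5] for constant step lengths, grow with the inverse of the sharpness modulus. That modulus can tend to zero as $b$ varies, whereas $R$ depends only on $m$ and $G$. This is why the waiting times below are linear in the denominator of $b^*$.

## 3. Finite primal exactness

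### 3.1. Exact windows

In this subsection $L$ and $J$ are positive integers and $k\in\mathbb Z^m$. The main case is $b^*=k/L$. Rational approximations of $b^*$ are used later.

**Lemma 3 (Recurrence).** *Suppose that $J\|Lb^*-k\|_\infty\le1$ and that $[p,p+JL)$ is balanced. Then $0,\dots,J$ can be coloured with at most $N/2$ colours so that $[p+iL,p+jL)$ is exact for $k/L$ whenever $i<j$ have the same colour.*

*Proof.* Let $S^j=\sum_{t=p}^{p+jL-1}Ay^t-jk\in\mathbb Z^m$. For $i<j$,

$$S^j-S^i=\sum_{t=p+iL}^{p+jL-1}g^t+(j-i)(Lb^*-k).$$

Since $n^t\ge0$, every component is at most $9R+1$. Since $n^t$ vanishes on $\mathcal I_+$, the components in $\mathcal I_+$ are also at least $-9R-1$.

Colour $j$ by the vector whose $l$th component is

$$S_l^j\quad(l\in\mathcal I_+),\qquad\qquad S_l^j-\min_{i\le j}S_l^i\quad(l\in\mathcal I_0).$$

Each component takes at most $9R+2\le10R$ values, and $(10R)^m\le N/2$.

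If $i<j$ have the same colour, then $S^j\le S^i$, with equality on $\mathcal I_+$. The average $\widehat y$ over the window lies in $Y^\infty$, and $S^j-S^i=(j-i)L(A\widehat y-k/L)$. So the window is exact for $k/L$. □

Let $\tau(p)$ be the least $j\ge1$ for which $[p,p+jL)$ is exact for $k/L$, with $\tau(p)=\infty$ if there is none. The next proof uses a finite form of Kac's recurrence argument [8].

**Theorem 1 (Almost every start is exact).** *Suppose that Assumptions 1 and 2 hold. If $J\|Lb^*-k\|_\infty\le1$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{p<T}\min\{\tau(p),J\}\le N.\tag{6}$$

*In particular, if $b^*=k/L$, then for a density-one set of starts $p$ there is a finite $q$ such that $(\widehat y^{\,p,q},v^*)$ solves (1). For every $J$, the starts that need $JL$ or more terms have upper density at most $N/J$.*

*Proof.* Let $[p,p+JL)$ be balanced, and let $j_1<\dots<j_r$ be the indices below $J$ that have a given colour. By Lemma 3, $\tau(p+j_aL)\le j_{a+1}-j_a$ for $a<r$. These indices therefore contribute at most $2J$ to the sum

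$$\sum_{j=0}^{J-1}\min\{\tau(p+jL),J\}.$$

So the sum is at most $NJ$. By Proposition 2(a), the remaining values of $p$ have density zero, and for them the sum is at most $J^2$. Average over $p<T$. The $J$ terms have the same average up to $o(1)$, which proves (6).

Consequently $\{p\mid\tau(p)\ge J\}$ has upper density at most $N/J$. If $b^*=k/L$, then $J$ is arbitrary, and $\{p\mid\tau(p)=\infty\}$ has density zero. □

The linear dependence on $L$ cannot be improved. If $u^\infty>0$, an exact window satisfies $(q-p)b^*\in\mathbb Z^m$, so its length is a multiple of the least common denominator of $b^*$.

**Theorem 2 (Linear programs).** *Suppose that Assumptions 1 and 2 hold in the linear case, with $b=k/L$. Then every sufficiently late interval of $NL$ iterations contains a window whose average solves (1). The number of starts $p<T$ for which no $\widehat y^{\,p,q}$ solves (1) is at most*

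$$\tfrac12NL\log_2(\alpha_0/\alpha_T)+O(1)=O(\log T).$$

*Proof.* For large $p$ we have $\alpha_p\le2\alpha_{p+NL}$, so $[p,p+NL)$ is balanced by Proposition 2(b). Lemma 3 with $J=N$ gives two indices of the same colour.

For the second statement, divide $[t_2,T)$ into at most $1+\log_2(\alpha_0/\alpha_T)$ intervals, in each of which the step length varies by a factor of at most 2. Each is balanced. Apply Lemma 3 to each residue class modulo $L$ within such an interval. Every index except the last of its colour starts an exact window, so the interval contains at most $NL/2$ exceptions. □

*Remark 1 (Finding an exact window).* The starts need not be searched. Run (2) as usual, and restart the average at each iteration independently with a fixed probability in $(0,1)$. If $b^*=k/L$, Theorem 1 with $J=2N$ gives infinitely many disjoint exact windows of bounded length. With probability one, the average is taken over one of them. In the linear case, the best feasible average seen is then optimal from some finite iteration on. Only the running sum and the incumbent are stored. □

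### 3.2. Irrational right-hand sides and finite feasibility

If $b$ is irrational, exact optimality is usually impossible, since $A\widehat y^{\,p,q}$ is rational. Exact feasibility turns out to depend on the following condition.

**(F)** *There is no $\mu\in\mathbb Q^m$ such that $\mu\ge0$, $\mu^Tb\in\mathbb Q$, and $\mu_i>0$ for some irrational $b_i$.*

It holds for all rational $b$. It also holds when $1,b_1,\dots,b_m$ are linearly independent over $\mathbb Q$, and hence for almost every $b$.

**Theorem 3 (Finite feasibility without projection).** *Consider the linear case under Assumption 2.*

*(a) Suppose that Assumption 1 and (F) hold, and let $\varepsilon>0$. For a density-one set of starts $p$, some $\widehat y^{\,p,q}$ is feasible and has cost at most $f^*+\varepsilon$.*

*(b) Suppose that (F) fails. Then there is a linear program with right-hand side $b$, rational $A$, $c$ and $Y$, and a Slater point, with the following property. When $u^0=0$, $\nu^t=0$ and vertex solutions are used, no $\widehat y^{\,p,q}$ is feasible.*

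*Proof.* (a) We claim that for every $J$ there are $L$ and $k$ such that all entries of $Lb-k$ lie in $[0,1/J]$. This is clear if $b$ is rational. Otherwise, let $L_0$ be a common denominator of the rational entries of $b$, and let $\beta$ be the vector of irrational entries of $L_0b$.

The rational vectors $\mu$ with $\mu^T\beta\in\mathbb Q$ form a subspace over $\mathbb Q$. By (F), it contains no nonzero nonnegative vector. Gordan's theorem gives a vector $\eta>0$ orthogonal to it, and we scale $\eta$ so that $\|\eta\|_\infty<1/J$.

Kronecker's theorem [3, Chapter III] states that positive integer multiples of $\beta$ approximate $\eta$ arbitrarily well modulo 1, provided that $\mu^T\eta\in\mathbb Z$ for every integer vector $\mu$ with $\mu^T\beta\in\mathbb Z$. This condition holds here, and the claim follows with $L$ a multiple of $L_0$.

The average over a window that is exact for $k/L\le b$ is feasible. Its cost is

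$$f^*+(u^\infty)^T(b-k/L)\le f^*+\|u^\infty\|_1/J .$$

By (6), the starts with no such window have upper density at most $N/J$. Let $J\to\infty$.

(b) Let $\mu$ violate (F). The hyperplane $\{a\mid\mu^Ta=\mu^Tb\}$ is rational, so it contains rational points $a^1,\dots,a^r$ whose convex hull contains $b$. Choose a rational $a^0<b$. Let $Y$ be the unit simplex, let $A=(a^0,\dots,a^r)$, and let the cost be $c_0y_0$ with $c_0>0$.

Then $f^*=0$, so weak duality gives $(u^t)^T(Ay^t-b)\le0$. Therefore

$$\|u^t\|^2\le\max_j\|a^j-b\|^2\sum_s\alpha_s^2 ,$$

independently of $c_0$. For a large rational $c_0$, the column $a^0$ is never selected.

Every $A\widehat y^{\,p,q}$ is then a rational point of the hyperplane. Feasibility would force $(A\widehat y^{\,p,q})_i=b_i$ whenever $\mu_i>0$, but one such $b_i$ is irrational. □

### 3.3. Sharpness

**Proposition 3 (The exceptional starts and the weights).** *Apply (2), with $\nu^t=0$ and $\alpha_t=a/(t+1)$, to the program $\min\{y\mid-4y\le-3,\ 0\le y\le1\}$.*

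*(a) There are $\Omega(\log T)$ starts $p<T$ for which no $\widehat y^{\,p,q}$ is optimal.*

*(b) No average over a window, with weights proportional to the step lengths, is optimal.*

*Proof.* Here $u^\infty=1/4$ and $g^t\in\{3,-1\}$. An average is optimal precisely when the corresponding average of the $g^t$ vanishes.

(a) The sequence $w^t=z^t/\alpha_t$ is bounded by Proposition 2(b). We have $g^t=3$ only if $w^t\le0$, and $g^t=-1$ only if $w^t\ge0$. For large $t$,

$$g^t=w^{t+1}-w^t-\frac{w^{t+1}}{t+2},\tag{7}$$

and the last term is at most $0.1$ in absolute value.

The run therefore eventually splits into cycles. Each begins with a step $g^t=3$, from $w^t\in[-1.1,0]$ to $w^{t+1}\in[1.8,3.1]$, and continues with at most four steps $g^t=-1$. The values of $w^t$ in a cycle sum to at least $0.7$. Summing (7), we find $C,\gamma>0$ and $t_3\ge1$ such that the partial sums $S_t=\sum_{s=t_3}^{t-1}g^s$ satisfy

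$$S_q-S_p\le C-\gamma\ln(q/p),\qquad q\ge p\ge t_3 .$$

Since $S_t$ descends in unit steps, every integer in $(S_T+C,0]$ is attained before time $T$. None is attained later. The last visit to each of these $\Omega(\log T)$ integers is a start with no exact window.

(b) We use the classical argument that harmonic sums are not integers. Among the consecutive integers $p+1,\dots,q$, exactly one is divisible by the highest power of 2. All $g^t$ are odd, so $\sum_{t=p}^{q-1}g^t/(t+1)\ne0$. □

*Remark 2 (Regularity of the step lengths).* Assumption 2 cannot be replaced by the requirement that $\alpha_t$ lie between two harmonic sequences. In the same program, take $\alpha_t=1/(t+1)$ if $y^t=0$, and $\alpha_t=3/(t+1)$ if $y^t=1$.

The multipliers still converge to $1/4$ by [10, Proposition 4], and eventually $z^{t+1}-z^t=3(1-2y^t)/(t+1)$. Applying (5) with $1/(t+1)$ in place of $\alpha_t$ shows that $\widehat y^{\,p,q}\to1/2$ as $q\to\infty$. This limit is infeasible. Thus Theorem 2 of [10] needs a further hypothesis when its two bounds on the step lengths differ. We do not use that theorem. □

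Finally, we show that the exponent of order $m^2$ in $N$ is necessary under our assumptions. The example uses piecewise constant step lengths and an unfavourable choice among tied subproblem solutions.

**Proposition 4 (The exponent in $N$).** *Let $\kappa\ge4$ and $B\ge\kappa^2$ be integers. There are a linear program with $m=20\kappa$ and $b=0$, and a run with $\nu^t=0$ and $G=4B^2$, that satisfy Assumptions 1 and 2 and have the following property. For $L=1$, $k=0$ and all large $J$, the left-hand side of (6) is at least $G^{m^2/2400}$.*

*Proof.* We construct a closed curve, round it to a lattice walk, and turn the walk into a run.

*Step 1: the curve.* Divide the coordinates of $\mathbb R^{4\kappa}$ into three blocks of size $\kappa$ and $\kappa$ further coordinates $r_1,\dots,r_\kappa$. Denote the last coordinates of the blocks by $s_1,s_2,s_3$. In each block, the vectors $d_1=e_1$ and $d_i=e_i-Be_{i-1}$, $2\le i\le\kappa$, form a basis of $\mathbb Z^\kappa$.

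Along the curve, each block has the form $s(B^{1-\kappa},\dots,B^{-1},1)$ with $0\le s\le B^{\kappa-1}$. Its inner product with each $d_i$ then lies in $[0,1]$. Define the linear forms

$$U_j=r_j+j^2s_1-2js_2+s_3,\qquad U_j'=s_1-r_j,\qquad j=1,\dots,\kappa .$$

Let $g_1,\dots,g_{8\kappa}$ be their gradients together with the vectors $\pm d_i$ of the three blocks. Each has squared norm at most $2B^2$.

Put $Q=B^{\kappa-2}$. For each $\bar r\in\{0,\dots,Q\}^\kappa$ in turn, make the following tour from the origin.

1. Raise $s_3$ to $\kappa^2Q$, and then $s_1$ to $Q$.
2. For $j=1,\dots,\kappa$, move $s_2$ to $jQ$. Then lower $s_3$ to $j^2Q-\bar r_j$, keeping $r_j=\max\{0,j^2Q-s_3\}$. Then restore $s_3$, with $r_j$ held fixed.
3. Lower $s_2$ to 0. Lower $s_1$ to 0, keeping $r_j=\min\{\bar r_j,s_1\}$ for all $j$. Lower $s_3$ to 0.

While $s_2$ moves, $U_i\ge\kappa^2Q-s_2^2/Q\ge0$. While $s_3$ moves in part 2,

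$$U_i=r_i+(i-j)^2Q-(j^2Q-s_3)\ge0 .$$

Hence all $U_i$ and $U_i'$ stay nonnegative. Moreover, $r_j$ rises only when $U_j=0$, and falls only when $U_j'=0$.

Write the curve as $w=\sum_l\lambda_lg_l$, with continuous nondecreasing coefficients that start at zero, as follows. The coefficients of $\nabla U_j$ and $\nabla U_j'$ are the cumulative rise and fall of $r_j$. The remainder is expanded in the $d_i$, and each coefficient is split into its cumulative rise and fall. Then $g_l^Tw\ge-1$ throughout, and $\lambda_l$ increases only when $g_l^Tw\le1$.

*Step 2: the walk.* Starting at the origin, take the step $g_l$ whenever $\lambda_l$ first reaches a positive integer. Order simultaneous steps arbitrarily. This gives points $W^0,\dots,W^\Pi$ and steps $g_{l(0)},\dots,g_{l(\Pi-1)}$.

At the end, the rises and falls of the $r_j$ are integers, and hence so are the net coefficients of the $d_i$. So $W^\Pi=0$. The $r$-coordinates of the walk take every value $\bar r$, so it visits at least $Q^\kappa$ points.

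The number of steps of type $l$ taken always differs from $\lambda_l$ by at most one. Rounding thus changes each $g_l^Tw$ by at most $16\kappa B^2$. For all $i$ and $l$, it follows that

$$g_{l(i)}^TW^i\le g_l^TW^i+2+32\kappa B^2\le g_l^TW^i+B^4.\tag{8}$$

*Step 3: the run.* Give each index $0<i<\Pi$ the label $\ell(i)=(l(i),\,i\bmod2)$. There are $16\kappa$ possible labels. Put

$$\widetilde W^i=(W^i,B^2e_{\ell(i)})\in\mathbb Z^{20\kappa},\qquad\widetilde W^0=\widetilde W^\Pi=0,\qquad a^i=\widetilde W^{i+1}-\widetilde W^i .$$

We claim that $a^i$ minimizes $(a^{i'})^T\widetilde W^i$ over $i'$. This is trivial for $i=0$, so let $i>0$. If $i'$ has label $\ell(i)$, then $i'+1$ does not, and the inner product equals $g_{l(i)}^TW^i-B^4$. Otherwise it is at least $g_{l(i')}^TW^i$. The claim follows from (8).

Let $Y$ be the unit simplex, and let $A$ have the columns $a^0,\dots,a^{\Pi-1}$ and $-\mathbf 1$. The last column provides a Slater point. Choose a vector $\bar u>0$ with $\bar u+\widetilde W^i>0$ for all $i$. Give the column $a^i$ the cost $-\bar u^Ta^i$, and give the last column a cost so large that it is never selected. All columns have norm at most $2B^2$.

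With $\alpha_t=1/(1+\lfloor t/\Pi\rfloor)$, the sequence $u^t=\bar u+\alpha_t\widetilde W^{\,t\bmod\Pi}$ is a run of (2), and $u^\infty=\bar u$. A window is exact precisely when the periodic walk $\widetilde W$ has the same value at both of its ends.

Over one period, the return times to any given point sum to $\Pi$. For $J\ge\Pi$, the left-hand side of (6) therefore equals the number of points visited. Since $G\le B^3$, this is at least $B^{\kappa(\kappa-2)}\ge G^{\kappa^2/6}=G^{m^2/2400}$. □

## 4. Application to traffic equilibrium assignment under road pricing

### 4.1. The model and the algorithm

Consider the model of [10, Section 4], on a network with $m$ arcs and with integer demands of total size $\bar d$. Let $Y$ be the polytope of demand-feasible flows on simple routes, and let $A$ be the arc–route incidence matrix.

Arc $a$ has a positive, continuous, strictly increasing and unbounded travel time $C_a(\cdot)$. A toll $\pi_a\ge0$ is charged when its flow exceeds a threshold $\varphi_a\ge0$. The equilibrium arc flow $v^*$ is the unique minimizer over $AY$ of

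$$Z(v)=\sum_a\Big(\int_0^{v_a}C_a(s)\,ds+\pi_a\max\{v_a-\varphi_a,0\}\Big).$$

Given arc costs $\widetilde u^t$, the algorithm of [10] computes an all-or-nothing shortest route flow $y^t$ and the minimizer $v^t$ of $Z(v)-(\widetilde u^t)^Tv$ over $v\ge0$. It then sets

$$\widetilde u_a^{t+1}=\max\{\widetilde u_a^t+\alpha_t(Ay^t-v^t)_a,\ C_a(0)\}.$$

This is (2) with $\nu^t=0$ and $u_a=\widetilde u_a-C_a(0)$. In the notation of (1), $c$ holds the free-flow route times, $b(v)=v$, and $f_0(v)=Z(v)-\sum_aC_a(0)v_a$. To extend $f_0$ to the whole space, replace $v$ by $[v]_+$.

It remains to choose a compact set $V$. If $\widetilde u_a^t\ge C_a(\bar d)+\pi_a$, then $v_a^t\ge\bar d$, and $\widetilde u_a^t$ does not increase. So the iterates are bounded, and a sufficiently large box $V=[0,\bar v]^m$ leaves the run unchanged and contains a Slater point. Since $f_0$ is strictly increasing in each coordinate on $V$, every solution of (1) has $v=Ay$. Thus Assumption 1 holds, and $b^*=v^*$.

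### 4.2. Exact equilibria

**Corollary 1 (Finite attainment of the equilibrium).** *Let the demands be integers, and let Assumption 2 hold.*

*(a) Suppose that the travel times are piecewise affine, with finitely many pieces and rational coefficients and breakpoints, and that the tolls and thresholds are rational. Then, for a density-one set of starts $p$, some $\widehat y^{\,p,q}$ is an exact equilibrium route flow.*

*(b) For general travel times and every integer $M\ge2N$, there is $L\le M^m$ with the following property. For a set of starts $p$ of lower density at least $1/2$, some window with $q-p<2NL$ satisfies*

$$\|A\widehat y^{\,p,q}-v^*\|_\infty\le\frac1{LM}\le L^{-1-1/m}.$$

*Proof.* (a) On some closed rational box containing $v^*$, the function $Z$ is a strictly convex quadratic with rational coefficients. Its minimizer over the intersection of that box with the rational polytope $AY$ is rational. Apply Theorem 1.

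(b) Dirichlet's theorem [3, Chapter I] gives $1\le L\le M^m$ and $k\in\mathbb Z^m$ with $\|Lv^*-k\|_\infty\le1/M$. By (6) with $J=2N$, the starts with $\tau(p)<2N$ have lower density at least $1/2$.

For a window that is exact for $k/L$, we have $(A\widehat y^{\,p,q})_a=k_a/L$ on $\mathcal I_+$. On $\mathcal I_0$ we have $v_a^*=0$, so $k_a=0$ and $(A\widehat y^{\,p,q})_a=0$. Thus $A\widehat y^{\,p,q}=k/L$. □

The experiments in [10] record the least value of $Z$ among the averages from a given start. Under the hypotheses of (a), this upper bound *equals* the optimal value from some finite iteration on, for a density-one set of starts.

## 5. Conclusions and further research

Under Assumptions 1 and 2, delayed averaging with equal weights attains an exact solution of a rational linear program from all but logarithmically many starts. With strictly convex variables present, the same holds from a density-one set of starts, provided that the limiting right-hand side is rational. For linear programs with real right-hand sides, condition (F) determines when the delay is guaranteed to replace a projection onto the feasible set.

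The results are structural. The constant $N$ is very large, and we give no bound on the initial transient, so no practical running time is implied.

Three questions remain open. The first is whether Proposition 4 holds with harmonic step lengths and unique subproblem solutions. The second is whether network structure gives much shorter waiting times. The third is whether Theorem 3(a) holds for almost every right-hand side when the constraint matrix is also irrational.

## References

1. Adler, R.L., Kitchens, B., Martens, M., Pugh, C., Shub, M., Tresser, C. (2005): Convex dynamics and applications. Ergodic Theory Dyn. Syst. **25**, 321–352
2. Block, H.D., Levin, S.A. (1970): On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Am. Math. Soc. **26**, 229–235
3. Cassels, J.W.S. (1957): An Introduction to Diophantine Approximation. Cambridge University Press, Cambridge
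4. Dantzig, G.B., Wolfe, P. (1960): Decomposition principle for linear programs. Oper. Res. **8**, 101–111
5. Dwork, N., Tsao, C., Balbás, J., Coleman, C., Pauly, J.M. (2026): Bounds on the distance of subgradient trajectories to the optimal set. arXiv:2611.31773
6. Gustavsson, E., Patriksson, M., Strömberg, A.-B. (2015): Primal convergence from dual subgradient methods for convex optimization. Math. Program. **150**, 365–390
7. High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. Preprint, arXiv:2612.49211
8. Kac, M. (1947): On the notion of recurrence in discrete stochastic processes. Bull. Am. Math. Soc. **53**, 1002–1010
9. Larsson, T., Liu, Z. (1997): A Lagrangean relaxation scheme for structured linear programs with application to multicommodity network flows. Optimization **40**, 247–284
10. Larsson, T., Patriksson, M., Strömberg, A.-B. (1999): Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**, 283–312
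11. Nedić, A., Ozdaglar, A. (2009): Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780
12. Sherali, H.D., Choi, G. (1996): Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. Oper. Res. Lett. **19**, 105–113
13. Shor, N.Z. (1985): Minimization Methods for Non-Differentiable Functions. Springer, Berlin
14. Supittayapornpong, S., Huang, L., Neely, M.J. (2016): Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617
15. Welling, M. (2009): Herding dynamical weights to learn. In: Proceedings of the 26th International Conference on Machine Learning, pp. 1121–1128
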